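\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{The number of clusters needed by semiparametric goodness-of-fit tests of log-linear models to attain the effective sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered frequency data are usually treated as being worth $K$ independent observations, where $K$ is the sample size corrected by the design effect. This paper studies when that rule holds for all goodness-of-fit tests of a log-linear model with $M$ cells and $M_0$ parameters, assuming only the first two moments of the overdispersed multinomial model. Let the clusters have comparable sizes and a known intracluster correlation. If the null probabilities are within a bounded factor of a reference vector, a number of clusters of order $M_0+\sqrt M$ suffices to match any test based on $(1-\eps)K$ independent observations. The match holds at every alternative, with error probabilities at most doubled, up to an additive $2\eps$. With no restriction on the null probabilities, order $M_0^2\log M+\sqrt M$ suffices. Conversely, for every log-linear model with $M_0\le M/2$, the rule fails by a power of the number $N$ of clusters when $N$ is large, $N^{1+\eta}\le\max(M_0,\sqrt M)$, and the clusters are large with design effect two.
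\end{abstract}

\noindent\textbf{Keywords}: Clustered multinomial data; Design effect; Effective sample size; Log-linear model; Minimax testing; Sparse contingency table.

\section{Introduction}\label{sec1}

Large contingency tables are often collected through a much smaller number of clusters. For example, the pupils of some schools answer a questionnaire, and one wishes to test a model for the joint distribution of the answers. Pupils of the same school are correlated, so the usual practice is to divide the sample size by a design effect and to reason as for an independent sample of the reduced size. This is exact for the variance of a proportion. It is far less clear for a goodness-of-fit (GOF) test when the table has more cells than there are schools. Good tests are then nonlinear in the counts, and their behavior depends on features of the cluster distribution which the design effect does not describe.

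Let $Y^{(\ell)}$, $\ell=1,\dots,N$, be independent frequency tables with $M\ge2$ cells, obtained from clusters of sizes $n_\ell$. For a probability vector $p$, let $D_p$ be its diagonal matrix and $\Sigma_p=D_p-pp^T$. The semiparametric model of Alonso-Revenga, Mart\'in and Pardo (2016) specifies only that
\begin{equation}\label{model}
\E[Y^{(\ell)}]=n_\ell p,\qquad \Var[Y^{(\ell)}]=\vartheta_\ell n_\ell\Sigma_p,\qquad \vartheta_\ell=1+(n_\ell-1)\rho^2,
\end{equation}
where $\rho^2\in[0,1]$ is the intracluster correlation coefficient. With $X_\ell=Y^{(\ell)}/n_\ell$ and $m_\ell=n_\ell/\vartheta_\ell\ge1$, it follows that
\begin{equation}\label{mom}
\E[X_\ell]=p,\qquad \Var[X_\ell]\preceq\Sigma_p/m_\ell,
\end{equation}
in the positive semidefinite order. The main theorem needs only (\ref{mom}), for known numbers $m_\ell\ge1$. The \emph{effective size} of a set of clusters is the sum of its $m_\ell$, and its \emph{mean} is the average of its $X_\ell$ with weights $m_\ell$. We write
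\[
K=\sum_{\ell=1}^Nm_\ell,\qquad m_*=\max_\ell m_\ell,\qquad N_*=K/m_*.
\]
For equal cluster sizes $N_*=N$. In general, under (\ref{model}), $N_*\ge N_0=\sum_\ell n_\ell/\max_\ell n_\ell$.

A log-linear model is given by an $M\times M_0$ design matrix $W$ such that $(1_M,W)$ has full column rank. If $\mathcal W$ is the column space of $(1_M,W)$, the model $\mathcal M$ is the set of positive probability vectors with $\log p\in\mathcal W$. A test is a statistic with values in $[0,1]$, read as a probability of rejection. For a statistic $f$ of $k$ independent observations from $p$, its expectation is denoted by $\E_pf$.

Earlier work follows mainly two approaches. The first corrects a given test-statistic with the design effect of Kish (1965). Brier (1980) and Rao and Scott (1981, 1984) treated the chi-square and likelihood-ratio statistics. Alonso-Revenga et al.\ (2016) obtained the chi-square limit of the corrected $\phi$-divergence statistics under (\ref{model}) alone. In these results $M$ is fixed. The second approach is the inverse sampling of Hinkins et al.\ (1997) and Rao et al.\ (2003), which draws a simple random subsample so that any classical test can be applied. Such a subsample is usually much smaller than the original sample. For large $M$, Garg et al.\ (2023) and De Palma et al.\ (2025) analyzed particular tests for samples that come from heterogeneous sources.

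Here the comparison is made with \emph{every} test for independent data, at \emph{every} alternative. Theorem \ref{main} shows that all tests based on $(1-\eps)K$ observations can be matched, with error probabilities essentially at most doubled. It requires $N_*$ of order $M_0+\sqrt M$ when the null probabilities are within a bounded factor of a reference vector, and of order $M_0^2\log M+\sqrt M$ for the whole model. The table may be sparse, with $K$ much smaller than $M$. Theorem \ref{lower} shows, for every model with $M_0\le M/2$, that no smaller power of $M_0+\sqrt M$ suffices uniformly in the cluster sizes. The threshold is thus determined, up to a factor $M^{o(1)}$, for null probabilities comparable to $1/M$, and for the whole model if $M_0\le M^{1/4}$. The main tool is Theorem \ref{cont}, by which any GOF test can be made insensitive to a small contamination dominated by the null distribution.

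The hypotheses to be tested are
\begin{equation}\label{hyp}
H_0:\ p\in\mathcal P_0\qquad\text{vs.}\qquad H_1:\ p\notin\mathcal P_0,
\end{equation}
in either of the following settings, each with its own complexity $\Lambda$.
\begin{itemize}
\item[(a)] $\mathcal P_0=\mathcal M$, and $\Lambda=(M_0+1)^2\log M$.
\item[(b)] $\mathcal P_0=\{p\in\mathcal M: B^{-1}\le p_r/\pi_r\le B\text{ for all }r\}\neq\emptyset$, for a given positive probability vector $\pi$ and a given $B\ge1$, and $\Lambda=M_0+1$.
\end{itemize}

\section{Goodness-Of-Fit (GOF) test-statistics for a given pilot vector}\label{sec2}

In this section a probability vector $q$ is fixed. It will later be a pilot estimate of $p$. Let $\chi^2(q,p)=\sum_r(q_r-p_r)^2/p_r$, with $0/0=0$.

The first result carries a statistic of independent observations over to clusters when $\chi^2(q,p)$ is small. Its ingredients are known. They are the estimation of Taylor expansions by products of independent factors (Zhou et al., 2021; Koltchinskii and Li, 2023), a random number of factors as in the Poisson estimator (Beskos et al., 2006; see also Chopin et al., 2024), and the variance formula of Hoeffding (1948).

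\begin{lemma}\label{transfer}
Assume (\ref{mom}), let $0<\eps<1/2$, and let $t$ be a real statistic of $k$ independent observations, $1\le k\le(1-2\eps)K$. There are a randomized statistic $T$ of the clusters and an event $G$ determined by the randomization, neither depending on $p$, such that $\Pr(G^c)\le\exp(-\eps^2N_*/2)$ and, whenever $\chi^2(q,p)\le\eps/m_*$,
\[
\E[(T-a)^2\mathrm I_G]\le\E_p(t-a)^2\qquad\text{for all }a\in\mathbb R.
\]
\end{lemma}

\begin{proof}
We may take $t$ symmetric. Put $w_\ell=m_\ell/((1-\eps)K)$, and continue the sequence $(X_\ell,m_\ell,w_\ell)$ beyond $N$ with fictitious independent copies of the first cluster. Let $E_\ell$ be independent standard exponential variables, $L=\max\{j\ge0:\sum_{\ell\le j}w_\ell E_\ell\le1\}$ and $G=\{L<N\}$. Since $\E e^{-zE_\ell}\le e^{-z+z^2/2}$ for $z\ge0$, the Chernoff bound gives
\[
\Pr(G^c)\le\exp\Big\{-\frac{(\sum_{\ell\le N}w_\ell-1)^2}{2\sum_{\ell\le N}w_\ell^2}\Big\}\le\exp(-\eps^2N_*/2).
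\]
For $x>0$, the variable $e^{-x}\prod_{\ell\le L}(1+w_\ell x)$ is the likelihood ratio, on $[0,1]$, of the pure birth process with rates $x+1/w_\ell$ to the one with rates $1/w_\ell$. The rates are bounded, so its mean is one. Comparing coefficients in $x$ gives
\begin{equation}\label{exp}
\E\prod_{\ell\le L}(1+w_\ell A)=e^A\qquad\text{for every nilpotent operator }A.
\end{equation}

Consider the polynomial $F(x)=\sum_zt(z)x_{z_1}\cdots x_{z_k}$, for which $F(p)=\E_pt$. With $\partial_v$ the derivative in direction $v$, define
\[
T=\Big[\prod_{\ell\le L}(1+w_\ell\,\partial_{X_\ell-q})F\Big](q).
\]
On $G$ it involves only real clusters. It suffices to show $\E T=\E_pt$ and $\E T^2\le\E_pt^2$. With $\Delta=p-q$, identity (\ref{exp}) gives $\E T=[e^{\partial_\Delta}F](q)=F(p)$.

By Cauchy--Schwarz, $\Delta\Delta^T\preceq\chi^2(q,p)\Sigma_p$. Also $kw_\ell(1+\eps)/m_\ell\le1$. Hence
\[
\Var[X_\ell]\preceq\Gamma_\ell=\Sigma_p/(kw_\ell)-\Delta\Delta^T.
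\]
Given $L$, the statistic $T$ is affine in each $X_\ell$. So $\E T^2$ does not decrease if the $X_\ell$ are replaced, one at a time, by independent normal vectors with mean $p$ and variance $\Gamma_\ell$. Now $T^2$ is a product of differential operators applied to $F(x)F(y)$ at $x=y=q$. After the replacement, the $\ell$-th factor has expectation $1+w_\ell A$, where
\[
A=\partial^x_\Delta+\partial^y_\Delta+k^{-1}\nabla_x^T\Sigma_p\nabla_y
\]
does not depend on $\ell$. Let $t_j$ be the conditional expectation of $t$ under $p$ given the first $j$ observations, and let $(k)_j=k!/(k-j)!$. Then $\nabla^jF(p)=(k)_jt_j$, and (\ref{exp}) yields
\[
\E T^2\le\sum_{j=0}^k\frac{(k)_j^2}{k^jj!}\,t_j^T\Sigma_p^{\otimes j}t_j\le\sum_{j=0}^k\binom kj t_j^T\Sigma_p^{\otimes j}t_j=t^T(pp^T+\Sigma_p)^{\otimes k}t=\E_pt^2.\qedhere
\]
\end{proof}

The lemma cannot be used directly for (\ref{hyp}). If the alternative leaves empty a single cell with $q_r>0$, then $\chi^2(q,p)=\infty$, and in a sparse table such cells cannot be located. One can fill them by mixing the data with a small amount of $q$, but this may destroy the power of the given test. That happens, for instance, to a test which rejects when some set in a given family of sets of cells is empty. The next theorem repairs any test. It uses an extra cell $0$, called blank, with point mass $\delta_0$.

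\begin{theorem}\label{cont}
Let $0<\eps<1/4$ and $B\ge1$. There is $\sigma\in(0,1/4]$, depending only on $\eps$ and $B$, with the following property. Let $f$ be a test based on $k$ independent observations, let the integer $k'\ge\eps^{-3}$ satisfy $k\le(1-4\eps)k'$, and put
\begin{equation}\label{pprime}
p'=(1-\eps)p+\eps\sigma q+\eps(1-\sigma)\delta_0.
\end{equation}
There is a statistic $t:\{0,\dots,M\}^{k'}\to[0,1]$, not depending on $p$, such that
\begin{align}
\E_{p'}t^2&\le\E_pf&&\text{if }q_r\le Bp_r\text{ for all }r,\label{c1}\\
\E_{p'}(1-t)^2&\le\E_p(1-f)+3\eps&&\text{for every }p.\label{c2}
\end{align}
\end{theorem}

\begin{proof}
Put $\omega=1-\eps$, $c=1/(4B)$ and $\sigma'=\sigma/(1-\sigma)$, and require $\sigma'\le c$. Define $g$ on $\{0,\dots,M\}^{k'}$ as $f$ applied to the first $k$ non-blank entries, and as $0$ if there are fewer than $k$. For $p^\circ=\omega^3p+(1-\omega^3)\delta_0$, Chebyshev's inequality gives
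\begin{equation}\label{g}
\E_pf-\eps\le\E_{p^\circ}g\le\E_pf.
\end{equation}
For a function $h$ on $\{0,\dots,M\}$ write $a=h(0)$ and $b_r=\omega(h(r)-h(0))$. Define the quadratic forms
\begin{align*}
Q_r(h)&=\eps a^2+\omega(a+b_r)^2,\qquad r=1,\dots,M,\\
Q_0(h)&=a^2-2\omega\sigma'a\sum_rq_rb_r+c\sum_rq_rb_r^2.
\end{align*}
They are positive semidefinite, because $\sigma'^2\le c$. Identifying forms with matrices, let
\[
V(z)=g^T(Q_{z_1}\otimes\dots\otimes Q_{z_{k'}})g,\qquad t=\min(1,\sqrt V).
\]

\emph{Proof of (\ref{c1}).} In the average of the forms, the terms in $a\sum_rq_rb_r$ cancel, and
\[
\sum_{z=0}^Mp'_zQ_z(h)=a^2+2\omega^2a\sum_rp_rb_r+\omega^2\sum_rp_rb_r^2+\eps\big(\sigma\omega+(1-\sigma)c\big)\sum_rq_rb_r^2.
\]
If $q\le Bp$, the last term is at most $2\eps cB\sum_rp_rb_r^2\le\eps\omega\sum_rp_rb_r^2$. The average is then at most
\[
a^2+2\omega^2a\sum_rp_rb_r+\omega\sum_rp_rb_r^2=\sum_{z=0}^Mp^\circ_zh(z)^2.
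\]
Kronecker products preserve the order of positive semidefinite matrices. Therefore $\E_{p'}V\le\E_{p^\circ}g^2\le\E_pf$.

\emph{Proof of (\ref{c2}).} Generate each observation as follows. With probability $\omega$ it is \emph{genuine} and drawn from $p$. Otherwise it is \emph{free}, and is drawn from $q$ with probability $\sigma$ and left blank with probability $1-\sigma$. Condition on the set of free positions and on the genuine values. Define $V_i$ as $V$, but with the form $h\mapsto h(0)^2$ in all the free positions after the first $i$ of them. The sequence $V_0,V_1,\dots$ ends at $V$.

By convexity, $Q_r(h)\ge\big((1-\omega^2)h(0)+\omega^2h(r)\big)^2$ for $r\ge1$. Hence $V_0\ge\bar g^2$, where $\bar g$ is the mean of $g$ when the free positions are blank and each genuine value is kept with probability $\omega^2$ and blanked otherwise. The unconditional mean of $\bar g$ is $\E_{p^\circ}g$.

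Choose $s\ge1$ with $\omega^{2s}\le\eps$. We claim that, for small $\sigma$, the sequence $V_i^{-s}$ is a supermartingale whenever $V_0>0$. At step $i$, the forms in the other positions define a semi-inner product on functions of the other coordinates. Take for $h(z)$ the section of $g$ with value $z$ in the $i$-th free position, so that $a$ and $b_r$ are vectors and $V_{i-1}=\|a\|^2$. Put
\[
x_r=\frac{\langle a,b_r\rangle}{\|a\|^2},\qquad v=\sum_rq_rx_r^2,\qquad w=cv-2\omega\sigma'\sum_rq_rx_r.
\]
Note that $w\ge cv-2\sigma'\sqrt v\ge-1/4$ and $\|b_r\|^2\ge x_r^2\|a\|^2$. The ratio $V_i/V_{i-1}$ is thus at least $\eps+\omega(1+x_r)^2$ if the value $r$ is drawn, and at least $1+w$ if the position is blank. In particular $V_i>0$, and the conditional mean of $(V_{i-1}/V_i)^s$ is at most
\[
\Phi=\sigma\sum_rq_r\big(\eps+\omega(1+x_r)^2\big)^{-s}+(1-\sigma)(1+w)^{-s}.
\]
Both functions here have bounded second derivatives, for $x\in\mathbb R$ and $w\ge-1/4$. So, for some $C_0=C_0(\eps)$,
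\[
\big(\eps+\omega(1+x)^2\big)^{-s}\le1-2s\omega x+C_0x^2,\qquad(1+w)^{-s}\le1-sw+C_0w^2.
\]
Let $v_0=s/(4C_0c)$. If $v\le v_0$, we use these bounds and $w^2\le8\sigma'^2v+2c^2v^2$. The terms linear in $x_r$ cancel, and
\[
\Phi\le1+v\big\{\sigma C_0+8C_0\sigma'^2-(\tfrac12-\sigma)sc\big\}.
\]
If $v>v_0$ and $\sigma'\le c\sqrt{v_0}/4$, then $w\ge cv_0/2$ and $\Phi\le\sigma\eps^{-s}+(1+cv_0/2)^{-s}$. In both cases $\Phi\le1$ once $\sigma$ is small in terms of $\eps$ and $B$. This proves the claim.

By Markov's inequality, $V\ge\omega^2V_0$ except with probability $\omega^{2s}\le\eps$; this is trivial if $V_0=0$. On that event $t\ge\bar g-\eps$. Hence $\E_{p'}(1-t)^2\le\E_{p'}(1-t)\le1-\E_{p^\circ}g+2\eps$, and (\ref{g}) gives (\ref{c2}).
\end{proof}

\section{Goodness-Of-Fit (GOF) test-statistics for log-linear models with arbitrary cluster sizes}\label{sec3}

Under $H_0$, the pilot must be accurate and must not overestimate any cell by more than a constant factor. It is allowed to give probability zero to doubtful cells. Its accuracy is measured by
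\[
D(p,q)=\sum_{r:\,q_r>0}\frac{(p_r-q_r)^2}{q_r}+\sum_{r:\,q_r=0}p_r.
\]
In setting (a) we use estimation by pairwise tests (Le Cam, 1973; Birg\'e, 1983), with a score from Baraud and Birg\'e (2018) and majority votes as in Lugosi and Mendelson (2019). The doubtful cells are controlled by a leverage argument like that of Cohen et al.\ (2015).

\begin{theorem}\label{pilot}
Assume (\ref{mom}) and let $0<\eps<1$. There are constants $B_1,C_1$, depending only on $\eps$ in setting (a) and on $\eps,B$ in setting (b), with the following property. If $N_*\ge C_1\Lambda$, there is an estimator $q$, with values among the probability vectors, such that for all $p\in\mathcal P_0$
\[
\Pr\big(q\le B_1p\ \text{ and }\ D(p,q)\le C_1\Lambda/K\big)\ge1-\eps.
\]
\end{theorem}

\begin{proof}
Let $d=M_0+1$.

\emph{Setting (b).} Use the inner product $\langle x,y\rangle=\sum_rx_ry_r/\pi_r$, and let $\Pi$ be the orthogonal projection on $D_\pi\mathcal W$. The mean $\bar X$ of the clusters has variance at most $BD_\pi/K$, so $\E\|\Pi(\bar X-p)\|^2\le Bd/K$. Let $q$ minimize $\|\Pi(\bar X-q)\|$ over the compact set $\mathcal P_0$. Then $q\le B^2p$ and $\|\Pi(p-q)\|\le2\|\Pi(\bar X-p)\|$.

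The vector $y=D_\pi(\log p-\log q)$ satisfies $\Pi y=y$. By the mean value theorem, $p-q=Ay$ with $A$ diagonal and entries in $[B^{-1},B]$. Hence
\[
\|p-q\|^2\le B\langle p-q,y\rangle\le B^2\|\Pi(p-q)\|\,\|p-q\|.
\]
Since $D(p,q)\le B\|p-q\|^2$, Markov's inequality gives the result.

\emph{Setting (a).} Let $H(a,b)=\|\sqrt a-\sqrt b\|_2$. Take $J=\lceil C_2d\log M\rceil$, with $C_2=C_2(\eps)$ fixed below, and $h^2=256J/K$. If $N_*\ge2J$, we can form $J$ disjoint groups of clusters of effective size at least $K/(2J)$. Call their means $\bar X_j$. Let $\mathcal N$ be a maximal subset of $\mathcal M$ with mutual distances greater than $h$.

For $x\ge1$, at most $(6xM^2)^d$ points $b\in\mathcal N$ lie within distance $xh$ of a given point $a$. Indeed, such a point is determined by which of the inequalities
\[
\sqrt{b_r}\ge\sqrt{a_r}+jh/\sqrt M,\qquad 1\le r\le M,\quad|j|\le\lceil x\sqrt M\rceil,
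\]
it satisfies, since two points satisfying the same ones are within distance $h$. Each inequality is trivial or defines a half-space for $\log b\in\mathcal W$. Finally, $u$ half-spaces in dimension $d$ give at most $(u+1)^d$ membership patterns.

For distinct $a,b\in\mathcal N$, let $g=(\sqrt a-\sqrt b)/(\sqrt a+\sqrt b)$ coordinatewise, and $H=H(a,b)$. Say that $a$ \emph{beats} $b$ if $g^T(\bar X_j-a)>-H^2/2$ for more than half of the groups. Since $g^T(a-b)=H^2$, two points cannot beat each other. Fix $a\in\mathcal N$ with $H(p,a)\le h$, and suppose $H\ge10h$. From $|g_r|\le1$ and $\sum_ra_rg_r^2\le H^2$ we get
\[
\sum_rp_rg_r^2\le(H+h)^2\le2H^2,\qquad|g^T(p-a)|\le h(2H+h)\le H^2/4.
\]
By Chebyshev's inequality, a group votes against $a$ with probability at most $64J/(KH^2)=h^2/(4H^2)$. So $a$ fails to beat $b$ with probability at most $(h/H)^J$. The sum over all such $b$ is at most
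\[
\sum_{i\ge0}(120\cdot2^iM^2)^d(10\cdot2^i)^{-J},
\]
which is below $\eps$ for a suitable $C_2$. Let $\tilde p$ be a point of $\mathcal N$ which beats all points at distance $10h$ or more. With probability at least $1-\eps$, the point $a$ has this property, so $\tilde p$ exists and $H(\tilde p,p)\le11h$. We work on this event; if no such point exists, $q$ is arbitrary.

Let $S$ be the set of cells $r$ such that $|\log(b_r/\tilde p_r)|>1$ for some $b\in\mathcal M$ with $H(b,\tilde p)\le11h$. For such a $b$, the vector $\varphi=\log(b/\tilde p)$ is in $\mathcal W$, and
\[
\sum_r\tilde p_r\min(\varphi_r^2,1)\le7H^2(b,\tilde p)\le847h^2.
\]
Draw cells $Z_0,\dots,Z_u$ independently from $\tilde p$, with $u=\lfloor1/(1694h^2)\rfloor$. Given $Z_0\in S$, Markov's inequality shows that the corresponding $\varphi$ satisfies $\sum_{i\ge1}\varphi_{Z_i}^2<1<\varphi_{Z_0}^2$ with probability at least $1/2$. In that case the leverage
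\[
\sup_{\varphi\in\mathcal W}\ \varphi_{Z_0}^2\Big/\sum_{i=0}^u\varphi_{Z_i}^2
\]
exceeds $1/2$. The $u+1$ leverages are exchangeable, and they form the diagonal of an orthogonal projection of rank at most $d$. Therefore $\tilde p(S)/4\le d/(u+1)\le1694\,dh^2$.

Since $K\ge N_*\ge C_1\Lambda$, a large $C_1$ ensures $\tilde p(S)\le1/2$. Let $q$ be $\tilde p$ conditioned on the complement of $S$. Outside $S$ we have $e^{-1}\le p_r/\tilde p_r\le e$, so $q_r\le6p_r$ and $p_r\le eq_r$. It follows that
\[
D(p,q)\le8H^2(p,q)\le16\big(121h^2+2\tilde p(S)\big).
\]
This is at most a constant multiple of $dh^2$, hence at most $C_1\Lambda/K$.
\end{proof}

The following is the main result. Its screening step follows the scheme of Acharya et al.\ (2015), in which a null distribution is first learned and then checked with a chi-square statistic.

\begin{theorem}\label{main}
Assume (\ref{mom}) and let $\eps,\gamma\in(0,1)$. There is a constant $C$, depending only on $\eps$ in setting (a) and on $\eps,B$ in setting (b), with the following property. Suppose that
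\begin{equation}\label{cond}
N_*\ge C(\Lambda+\sqrt M).
\end{equation}
Then, for every test $f$ based on $k\le(1-\eps)K$ independent observations, there is a test $\psi$ based on the clusters such that
\begin{align}
\E\psi&\le\frac{\E_pf}{\gamma}+\eps&&\text{for every }p\in\mathcal P_0,\label{m1}\\
\E(1-\psi)&\le\frac{\E_p(1-f)+\eps}{1-\gamma}&&\text{for every probability vector }p,\label{m2}
\end{align}
whatever the distributions of the clusters satisfying (\ref{mom}).
\end{theorem}

\begin{proof}
After rescaling $\eps$, we may assume $\eps<1/13$ and $k\le(1-13\eps)K$. We take $C$ large throughout. Set aside three disjoint batches of clusters, each of effective size between $\eps K$ and $2\eps K$. The remaining clusters have effective size $K'\ge(1-6\eps)K$.

\emph{Pilot.} Compute $q$ from the first batch by Theorem \ref{pilot}. Take $\sigma$ from Theorem \ref{cont} for $\eps$ and $B_1$, and put
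\[
\tau=\frac{\eps^2\sigma}{3m_*},\qquad\kappa=\frac\tau{8M},\qquad D_\kappa=\sum_{q_r\ge\kappa}\frac{(p_r-q_r)^2}{q_r}+\sum_{q_r<\kappa}p_r.
\]
Since $p_r\le2q_r+(p_r-q_r)^2/q_r$ when $q_r>0$, we have $D_\kappa\le D(p,q)+\tau/4$. By (\ref{cond}), $C_1\Lambda/(\eps K)\le\tau/4$. Thus, for $p\in\mathcal P_0$,
\begin{equation}\label{good}
\Pr(q\le B_1p,\ D_\kappa\le\tau/2)\ge1-\eps.
\end{equation}
We now condition on $q$ and let $p$ be arbitrary.

\emph{Screening.} With $\bar X$ and $\bar X'$ the means of the other two batches, let
\[
U=\sum_{q_r\ge\kappa}\frac{(\bar X_r-q_r)(\bar X'_r-q_r)}{q_r}+\sum_{q_r<\kappa}\bar X_r.
\]
Put $\bar D=\max(D_\kappa,\tau)$ and $R^2=\sum_{q_r\ge\kappa}p_r^2/q_r^2$. Then
\[
R\le\sqrt M+\sqrt{D_\kappa/\kappa}\le4\sqrt M\,\bar D/\tau.
\]
Both means have variance at most $D_p/(\eps K)$, and $U-D_\kappa$ is a sum of four centered terms. The first sum in $U$ gives two linear terms, each of variance at most $RD_\kappa/(\eps K)$, and a bilinear term of variance at most $R^2/(\eps K)^2$. The second sum gives a term of variance at most $D_\kappa/(\eps K)$. Let
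\[
y=\frac{4\sqrt M}{\eps K\tau}=\frac{12\sqrt M}{\eps^3\sigma N_*}.
\]
By (\ref{cond}) we have $y\le\eps/64$, and each of the four variances is at most $y\bar D^2$. Hence $\Pr(|U-D_\kappa|\ge\bar D/2)\le64y\le\eps$. In particular,
\begin{equation}\label{screen}
\Pr(U>\tau)\le\eps\ \text{ if }D_\kappa\le\tau/2,\qquad\Pr(U\le\tau)\le\eps\ \text{ if }D_\kappa\ge2\tau.
\end{equation}

\emph{Transfer.} Let $k'=\lfloor(1-2\eps)K'\rfloor\ge(1-9\eps)K$. Then $k'\ge\eps^{-3}$ and $k\le(1-4\eps)k'$, so Theorem \ref{cont} provides a statistic $t$. Replace each remaining cluster by
\[
\widetilde X_\ell=(1-\eps)X_\ell+\eps\sigma q+\eps(1-\sigma)\delta_0.
\]
These vectors satisfy (\ref{mom}) with the mean $p'$ of (\ref{pprime}), because $(1-\eps)\Sigma_p\preceq\Sigma_{p'}$. Let $q'$ be (\ref{pprime}) with $q$ in place of $p$. Apply Lemma \ref{transfer} to the $\widetilde X_\ell$, $t$ and $q'$, obtaining $T$ and $G$ with $\Pr(G^c)\le\eps$. Since $p'_r\ge\eps\sigma(p_r+q_r)$, the inequality $D_\kappa<2\tau$ implies
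\[
\chi^2(q',p')\le\frac1{\eps\sigma}\sum_r\frac{(p_r-q_r)^2}{p_r+q_r}\le\frac{D_\kappa+M\kappa}{\eps\sigma}\le\frac\eps{m_*}.
\]
In that case, Lemma \ref{transfer} and Theorem \ref{cont} give
\begin{equation}\label{TT}
\E[(1-T)^2\mathrm I_G]\le\E_p(1-f)+3\eps,\qquad\E[T^2\mathrm I_G]\le\E_pf\ \text{ if }q\le B_1p.
\end{equation}

\emph{The test.} Let $\psi=1$ if $U>\tau$, and $\psi=\mathrm I_G\min(1,T^2/\gamma)$ otherwise, averaged over the randomization. For $p\in\mathcal P_0$, relations (\ref{good})--(\ref{TT}) give $\E\psi\le\E_pf/\gamma+2\eps$.

For any $p$, if $D_\kappa\ge2\tau$, the conditional mean of $1-\psi$ is at most $\eps$ by (\ref{screen}). If $D_\kappa<2\tau$, we use $T^2/\gamma+(1-T)^2/(1-\gamma)\ge1$, which gives
\[
1-\psi\le\mathrm I_{G^c}+\mathrm I_G(1-T)^2/(1-\gamma).
\]
By (\ref{TT}), the conditional mean is then at most $(\E_p(1-f)+4\eps)/(1-\gamma)$.
\end{proof}

The choice $\gamma=1/2$ doubles both error probabilities, up to the additive terms. If $N_*/(\Lambda+\sqrt M)\to\infty$ with $B$ fixed, we may instead let $\eps\to0$ and $\gamma\to1$ slowly. Then tests of level $\alpha$ on $(1-\eps)K$ observations whose power tends to one uniformly on some alternatives yield clustered tests of asymptotic level $\alpha$ with the same property.

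For a set $\mathcal A$ of alternatives, let $r(k)$ be the smallest sum of the maximal type I and type II error probabilities for testing $\mathcal P_0$ against $\mathcal A$ with $k$ independent observations. Let $r_{\rm cl}$ be the same quantity for the clusters, with $\rho^2$ given and the maxima taken also over all distributions satisfying (\ref{model}).

\begin{corollary}\label{minimax}
Let $K^+=\sum_\ell\lceil n_\ell/\lfloor\vartheta_\ell\rfloor\rceil$. Under (\ref{cond}), for every $\mathcal A$,
\[
r(K^+)\le r_{\rm cl}\le2\,r(\lfloor(1-\eps)K\rfloor)+3\eps.
\]
Here $K^+\le3K$ always, $K^+=K$ if each $\vartheta_\ell$ is an integer dividing $n_\ell$, and $K^+/K\to1$ if $\min_\ell\vartheta_\ell$ and $\min_\ell m_\ell$ tend to infinity.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{main} with $\gamma=1/2$. For the lower bound, divide cluster $\ell$ into $\lceil n_\ell/\lfloor\vartheta_\ell\rfloor\rceil$ blocks of sizes $a_i\le\vartheta_\ell$. Give all members of a block the same cell, drawn from $p$ independently for each block. The table has variance $(\sum_ia_i^2)\Sigma_p$, with $\sum_ia_i^2\le n_\ell\vartheta_\ell$. A single block would give the factor $n_\ell^2\ge n_\ell\vartheta_\ell$. A suitable mixture of the two schemes satisfies (\ref{model}), and it can be generated from $K^+$ independent observations without knowing $p$. The statements on $K^+$ follow from its definition and $m_\ell\ge1$.
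\end{proof}

As in Alonso-Revenga et al.\ (2016), the intracluster correlation can be estimated from the data. This adds the term $m_*\le\min(\max_\ell n_\ell,\rho^{-2})$ to the required number of clusters.

\begin{corollary}\label{unknown}
Assume (\ref{model}), let $\eps,\gamma\in(0,1)$, and for each $k$ let $f_k$ be a test of level $\alpha$ on $\mathcal P_0$ based on $k$ independent observations. There are a constant $C$, with the same dependence as in Theorem \ref{main}, and a test $\psi$ not depending on $\rho^2$, with the following property. If $N_0\ge C(\Lambda+\sqrt M+m_*)$ and $\max_rp_r\le1/2$, then $\E\psi\le\alpha/\gamma+\eps$ when $p\in\mathcal P_0$, and in all cases
\[
\E(1-\psi)\le\frac1{1-\gamma}\Big(\eps+\max_{\lfloor(1-\eps)K\rfloor\le k\le K}\E_p(1-f_k)\Big).
\]
\end{corollary}

\begin{proof}
We prove the statement with $9\eps$ in place of $\eps$, for $\eps<1/9$. Arrange the $2J$ largest clusters in $J=\lceil\eps N_0\rceil$ pairs $(X,X')$. Their effective size is at most $4\eps K$. Let $a\ge1/m_*$ be the average of their $1/m_\ell$, and let $s=1-\|p\|_2^2\ge1/2$. The variables $\|X-X'\|_2^2/2$ and $1-X^TX'$ lie in $[0,1]$, and their averages over the pairs have means $sa$ and $s$. By Chebyshev's inequality, both averages have relative error at most $\eps$, except with probability $4m_*/(\eps^3N_0)\le\eps$. Let $\tilde a$ be their ratio multiplied by $(1+\eps)/(1-\eps)$ and truncated at one. On this event $a\le\tilde a\le a/(1-4\eps)$.

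For each remaining cluster, $1/m_\ell=1-b_\ell+b_\ell a$. Here $b_\ell\in[0,1]$ is the ratio of $1-1/n_\ell$ to the average of the same quantity over the paired clusters, with $0/0=0$. Replacing $a$ by $\tilde a$ gives numbers $\tilde m_\ell\ge1$ with $(1-4\eps)m_\ell\le\tilde m_\ell\le m_\ell$. The remaining clusters satisfy (\ref{mom}) with these numbers, and their sum $\widetilde K$ lies in $[(1-8\eps)K,K]$. Apply Theorem \ref{main} conditionally on the pairs, with $k=\lfloor(1-\eps)\widetilde K\rfloor$.
\end{proof}

\section{Goodness-Of-Fit (GOF) testing with too few clusters}\label{sec4}

The lower bound uses polynomials over a finite field and their restrictions to random lines, as in the local correction of Reed--Muller codes (see Yekhanin, 2012). The points of a random line are pairwise independent, so a line looks like a large sample as far as two moments are concerned. Yet it reveals little about a polynomial of low degree. We first need an elementary finite field counterpart of the theorem of Hartshorne and Hirschowitz (1982) on the conditions imposed by general lines.

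\begin{lemma}\label{lines}
Let $\F$ be a field with $Q$ elements, let $d\ge1$ and $1\le g\le Q$ be integers, and put $\kappa=d^2g$. The space $\mathcal H$ of polynomials of degree at most $\kappa$ in $d+3$ variables has dimension at least $(\kappa+1)g^d$. If $a_1,b_1,\dots,a_N,b_N$ are independent and uniform in $\F^{d+3}$, then the map
\[
P\mapsto\big(P(a_\ell+tb_\ell)\big)_{\ell\le N}
\]
sends $\mathcal H$ onto all $N$-tuples of polynomials in $t$ of degree at most $\kappa$, except with probability at most $N^2(\kappa+1)/g^d+2N/Q^{d+2}$.
\end{lemma}

\begin{proof}
It suffices to use the forms of degree $\kappa$. Name the variables $s,t,y_0,\dots,y_d$, and fix $\mathcal G\subset\F$ with $g$ elements. For $\alpha=(\alpha_0,\dots,\alpha_{d-1})\in\mathcal G^d$, with $\alpha_{-1}=\alpha_d=0$, let $\Pi_\alpha$ be the two-dimensional subspace given by $y_i=s\alpha_i+t\alpha_{i-1}$, $0\le i\le d$. On $\Pi_\alpha$, for $0\le i<d$,
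\[
\sum_{j=0}^is^j(-t)^{i-j}y_j=s^{i+1}\alpha_i,\qquad\sum_{j=i+1}^dt^{d-j}(-s)^{j-i-1}y_j=t^{d-i}\alpha_i.
\]
Every monomial of degree $d$ in $s,t$ is divisible by $s^{i+1}$ or by $t^{d-i}$. So its product with $\alpha_i$ is the restriction of a form of degree $d$ which does not depend on $\alpha$. By multiplication, any monomial of degree $\kappa$ in $s,t$, times any polynomial in $\alpha$ of degree at most $dg$, is the restriction of a form of degree $\kappa$. Lagrange interpolation on $\mathcal G^d$ now shows that the restrictions to the $g^d$ subspaces $\Pi_\alpha$ can be prescribed arbitrarily. This gives the dimension bound.

Let $\mathcal I$ be a space of forms of degree $\kappa$ with codimension $u$. Call a two-dimensional subspace \emph{bad} if the restrictions of $\mathcal I$ to it are not all the binary forms of degree $\kappa$. Each bad $\Pi_\alpha$ gives a linear functional that vanishes on $\mathcal I$, and by the previous paragraph these functionals are linearly independent. So at most $u$ of the $\Pi_\alpha$ are bad. The same holds for their images under any invertible linear map. Averaging over such maps, a uniform two-dimensional subspace is bad with probability at most $u/g^d$.

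Apply this to the span of $a_\ell,b_\ell$, taking for $\mathcal I$ the forms with zero restriction to all earlier spans, so that $u\le N(\kappa+1)$. The two vectors are linearly dependent with probability at most $2/Q^{d+2}$. If no span is bad or degenerate, the restrictions can be prescribed one after another.
\end{proof}

\begin{theorem}\label{lower}
For every $\eta\in(0,1)$ there are $c>0$ and $N_\eta$ with the following property. Consider any log-linear model with $M_0\le M/2$, and let $N\ge N_\eta$ satisfy
\[
N^{1+\eta}\le\max(M_0,\sqrt M).
\]
Take $N$ clusters of size $n$ and $\rho^2=1/(n-1)$, so that $K=Nn/2$. For all sufficiently large $n$ there is a finite set $\mathcal A$ of alternatives such that:
\begin{itemize}
\item[(i)] some test based on $\lfloor K/N^c\rfloor$ independent observations has level $\eta$ on all of $\mathcal M$, and power at least $1-\eta$ on $\mathcal A$;
\item[(ii)] $r_{\rm cl}\ge1-\eta$, even for $\mathcal P_0=\{p\in\mathcal M:1/2\le Mp_r\le2\text{ for all }r\}$.
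\end{itemize}
\end{theorem}

\begin{proof}
Decompose $1_M^\perp=\mathcal V\oplus\mathcal R$ orthogonally, with $\mathcal V=\mathcal W\cap1_M^\perp$. Then $\dim\mathcal V=M_0$ and $\dim\mathcal R\ge M/2-1$. We first build a testing problem for random vectors in $1_M^\perp$, and then turn these vectors into clusters.

\emph{Parameters.} Call case A that of $N^{1+\eta}\le\sqrt M$, and put $\nu=2$. Otherwise we are in case B, where $N^{1+\eta}\le M_0$, and we put $\nu=1$. Fix an integer $d\ge3$ with $(d+4)(1+1/d)<(1+\eta)(d-2)$, and let
\[
c=d^{-2},\quad g=\lceil N^{\nu/(d-2)}\rceil,\quad\kappa=d^2g,\quad\lambda=N^{1-c}/2,\quad\beta=N^{2c-1},\quad J=\lceil N^{5c}\rceil.
\]
Let $Q$ be a power of two in $[g^{1+1/d},2g^{1+1/d})$, and let $L=Q^{N(\kappa+2)}$. As $N\to\infty$,
\begin{equation}\label{par}
\begin{gathered}
g^d\ge N^\nu g^2,\qquad\kappa=o(Q),\qquad Q^{d+4}=o(N^{\nu(1+\eta)}),\\
\log L=o(\lambda Q),\qquad\lambda\beta\to\infty,\qquad N^2\beta^2/J\to0.
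\end{gathered}
\end{equation}
For large $N$ we can therefore embed $\mathbb R^{\F^{d+3}}\otimes\mathbb R^{\F}$ isometrically in $\mathcal R$ in case A, and in $\mathcal V$ in case B. In case B we also fix orthonormal vectors $e'_1,\dots,e'_J\in\mathcal R$.

\emph{Random vectors.} Let $e_z$ and $e_y$ denote the standard basis vectors of the two factors, and put $v_y=e_y-Q^{-1}1_Q$. For $a,b$ independent and uniform in $\F^{d+3}$, and a polynomial $R$ in one variable, consider
\begin{equation}\label{xi}
\xi=\tfrac12Q^{(d+2)/2}\sum_{t\in\F}e_{a+tb}\otimes v_{R(t)}.
\end{equation}
For $P\in\mathcal H$, let $\mu_P$ be the law of $\xi$ when $R(t)=P(a+tb)$. Let $\mu_\circ$ be its law when $R$ is uniform of degree at most $\kappa$ and independent of $a,b$. In both cases the $Q$ terms of the sum are pairwise independent, each with second moment matrix at most $Q^{-(d+3)}I$. So these laws have variance at most $I/4$. The mean of $\mu_\circ$ is zero, and that of $\mu_P$ is
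\[
x_P=\tfrac12Q^{-(d+2)/2}\sum_ze_z\otimes v_{P(z)}.
\]
Distinct polynomials agree on a fraction at most $\kappa/Q$ of the points, by the Schwartz--Zippel lemma. Hence
\begin{equation}\label{dist}
\|x_P\|^2=(Q-1)/4,\qquad\|x_P-x_{P'}\|^2\ge Q/4\quad(P\ne P').
\end{equation}

In case B, for $s\in\{-1,1\}^J$, let $\zeta_s$ equal $\sqrt{J/(4\beta)}\,s_ie'_i$, with $i$ uniform, with probability $\beta$, and equal zero otherwise. Its mean $y_s$ has $\|y_s\|^2=\beta/4$. Define $\zeta_\circ$ in the same way with a fresh random sign in place of $s_i$, so that its mean is zero. Both have variance at most $I/4$.

\emph{A short list.} Draw $L$ pairs $(P_j,s^j)$ independently and uniformly from $\mathcal H\times\{-1,1\}^J$. Consider the joint law of $N$ random pairs $(a_\ell,b_\ell)$, the restrictions $P(a_\ell+tb_\ell)$, and $s$. We compare the choice of $(P,s)$ uniformly from the list with its choice uniformly from the whole set. Given the pairs $(a_\ell,b_\ell)$, there are at most $Q^{N(\kappa+1)}2^J\le L/Q$ outcomes. By Cauchy--Schwarz, the expected total variation distance between the two laws is at most $Q^{-1/2}$. Two of the $P_j$ coincide with probability at most $L^2/|\mathcal H|$, which tends to zero by Lemma \ref{lines} and (\ref{par}). We fix a list with distinct $P_j$ for which the distance is $o(1)$.

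\emph{Two indistinguishable hypotheses.} Choose $j$ uniformly, and then draw $N$ independent vectors from the following law:
\[
\begin{array}{c|cc}
&\text{null}&\text{alternative}\\\hline
\text{case A}&\mu_\circ&\mu_{P_j}\\
\text{case B}&\text{law of }\xi+\zeta_\circ&\text{law of }\xi+\zeta_{s^j}
\end{array}
\]
In case B, $\xi$ has law $\mu_{P_j}$, and the two summands are independent and lie in orthogonal subspaces. All these laws have finite support and variance at most $I/4$. The null laws have their means in $\mathcal V$.

The two joint laws of the $N$ vectors are at total variation distance $o(1)$. To see this, replace the list by the whole set, at a cost $o(1)$. In case A, the $N$ restrictions are then independent and uniform unless the lines are exceptional in the sense of Lemma \ref{lines}. That has probability $o(1)$ by (\ref{par}). In case B, $s$ is uniform and independent of $P$. The two hypotheses then agree unless some $e'_i$ is selected twice, which has probability at most $N^2\beta^2/J\to0$.

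\emph{A test for a normal observation.} Suppose that $\hat x\sim\mathcal N(x,I/\lambda)$ is observed in $1_M^\perp$. We test $x\in\mathcal V$ against the $L$ alternative means.

In case A, reject if $\hat x^Tx_{P_j}\ge(Q-1)/8$ for some $j$. By (\ref{dist}), both error probabilities are at most $Le^{-\lambda(Q-1)/32}$.

In case B, let $x_{P_{\hat\jmath}}$ be the point of the list nearest to the projection of $\hat x$ on $\mathcal V$, and reject if $\hat x^Ty_{s^{\hat\jmath}}\ge\beta/8$. The projection of $\hat x$ on $\mathcal R$ is independent of $\hat\jmath$, so the type I error probability is at most $e^{-\lambda\beta/32}$ for every $x\in\mathcal V$. By (\ref{dist}), the type II error probability is at most $Le^{-\lambda Q/32}+e^{-\lambda\beta/32}$.

By (\ref{par}), for $N\ge N_\eta$ all these probabilities and the total variation distance above are less than $\eta/4$. Intersect the rejection region with a large ball and take its closure. We obtain a compact set $\mathcal C$, with boundary of measure zero, whose error probabilities are below $\eta/2$.

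\emph{Proof of (i).} From now on only $n$ varies. Write a probability vector as $p=u+x/\sqrt{nM}$, with $u=1_M/M$, and call $x$ its local coordinate. Let $\mathcal A$ consist of the vectors whose local coordinates are the $L$ alternative means. With $k=\lfloor\lambda n\rfloor=\lfloor K/N^c\rfloor$ independent observations, reject when the local coordinate $\hat x$ of the relative frequencies lies in $\mathcal C$. If the true local coordinates $x_n$ converge to $x$, the central limit theorem shows that $\hat x$ converges in law to $\mathcal N(x,I/\lambda)$. This gives the power.

For the level, take any sequence $p_n\in\mathcal M$ and pass to a subsequence along which either $\|x_n\|\to\infty$ or $x_n\to x$. In the first case the rejection probability tends to zero, since $\E\|\hat x-x_n\|^2\le nM/k$ is bounded. In the second case, $\log(Mp_n)=\sqrt{M/n}\,x_n+O(1/n)$ belongs to $\mathcal W$. Hence $x\in\mathcal V$, and the limiting rejection probability is at most $\eta/2$.

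\emph{Proof of (ii).} Let $\mu$ be one of the laws in the table, with mean $x$. For an alternative law let $p_n=u+x/\sqrt{nM}$. For a null law let $p_n$ be proportional to $\exp(\sqrt{M/n}\,x)$. This vector belongs to $\mathcal P_0$ for large $n$, and its local coordinate is $x+o(1)$. On $1_M^\perp$ we have $\Sigma_{p_n}\to I/M$. So the matrix
\[
\Gamma_n=\sqrt n\Big\{\frac{\Sigma_{p_n}}{n-1}-(1-n^{-1/2})\frac{\Var[\mu]}{nM}\Big\}
\]
is positive semidefinite for large $n$, and it is $O(n^{-1/2})$.

With probability $1-n^{-1/2}$ put $Z=p_n+(\xi'-x)/\sqrt{nM}$, where $\xi'\sim\mu$. Otherwise put $Z=p_n+\Gamma_n^{1/2}\varsigma$, where $\varsigma$ is a vector of independent random signs. For large $n$, $Z$ is a probability vector with mean $p_n$ and variance $\rho^2\Sigma_{p_n}$. Thus a table which, given $Z$, is multinomial with parameters $n$ and $Z$ satisfies (\ref{model}) exactly.

In the first branch, the squared Hellinger distance between $Z$ and $u+\xi'/\sqrt{nM}$ is $o(1/n)$. So the table is within total variation distance $o(1)$ of a multinomial table with parameters $n$ and $u+\xi'/\sqrt{nM}$. The latter is a randomization of $\xi'$ that does not depend on $\mu$. The two mixture laws of the $N$ tables are therefore at distance at most $\eta/4+o(1)$, which proves (ii).
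\end{proof}

\begin{remark}
Take $M_0=\lfloor M/2\rfloor$ and $\eta<1/6$ in Theorem \ref{lower}. For large $N$ with $N^{1+\eta}\le\lfloor M/2\rfloor$, and large $n$, it follows that no randomization turns the clusters into $\lfloor K/N^c\rfloor$ independent observations, within total variation distance $1/4$, throughout model (\ref{model}). For small log-linear models, Theorem \ref{main} already applies with $N$ of order $\sqrt M$. It therefore covers a range in which no form of inverse sampling can recover the effective sample size.
\end{remark}

\section{Examples}\label{sec5}

In these examples the clusters have equal sizes and $\rho^2$ is known. Statements of necessity are in the sense of Theorem \ref{lower}.

For a \emph{completely specified} positive vector $\pi$, setting (b) applies with $B=1$ and $M_0\le1$. Order $\sqrt M$ clusters suffice, however small some of the $\pi_r$ are. For uniform $\pi$, no smaller power of $M$ suffices.

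For the \emph{independence model} in an $I\times J$ table with $I\ge J\ge2$, we have $M_0=I+J-2\le M/2$ and $\sqrt M\le I$. If the null margins are within a bounded factor of given margins, order $I$ clusters suffice, although there are $IJ$ cells. This applies, for instance, when $f$ is any exact conditional test. For margins comparable to the uniform ones, no smaller power of $I$ suffices.

For a \emph{hierarchical model} on $v$ binary variables with interactions of bounded order, $M=2^v$ and $M_0$ is polynomial in $v$. Setting (a) shows that order $2^{v/2}$ clusters suffice, with no restriction on the parameters or on the alternatives. The exponent $1/2$ cannot be lowered.

The results have some limits. The constant in (\ref{cond}) is large and $\psi$ may be expensive to compute, so the construction is not meant for small data sets such as the 20 neighborhoods analyzed by Brier (1980) and Alonso-Revenga et al.\ (2016). The alternatives in Theorem \ref{lower} are specially built, and particular classes of alternatives may need fewer clusters. Finally, it remains open whether $M_0^2\log M$ can be reduced to about $M_0$ in setting (a).

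\end{document}
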